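\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\calF}{\mathcal{F}}
\newcommand{\vecp}{\mathbf{p}}
\newcommand{\vecq}{\mathbf{q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\spend}{\mathrm{pay}}
\newcommand{\pin}{\mathrm{in}}
\newcommand{\pout}{\mathrm{out}}
\newcommand{\classP}{\textsf{P}}
\newcommand{\classNP}{\textsf{NP}}
\newcommand{\PA}{\textsc{Premium Allocation}}
\newcommand{\MaxProp}{\textsc{OutgoingPROP-VR}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{\sffamily #1.}\ }

\title{An Approximation Scheme for Discount-Free Claims Trading\\ with Many Sellers and Buyers}
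\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much of a bank rescue can the market pay for? Hoefer, Ventre and Wilhelmi introduced claims trading into the Eisenberg--Noe model as a private alternative to bailouts, and they gave a bicriteria approximation for one seller and one buyer. We study an entire market. A given set of banks must be made solvent. They may sell indivisible claims to any number of solvent buyers, who pay from their own cash and must not lose. A regulator covers the remaining deficits.

Our main result is a deterministic PTAS for maximizing the public money saved relative to a pure bailout, among all rescues that are \emph{discount-free}: no claim is sold for less than it subsequently pays. The scheme applies to all monotone payment functions for which the clearing state can be computed efficiently, and it relaxes no constraint. If some discount-free rescue needs no public money, we also find a rescue without public money in which the buyers additionally donate at most an $\eps$-fraction of the bailout cost.

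Unless $\classP=\classNP$, there is no FPTAS, and if discounts are allowed, the savings cannot be approximated within any factor. Finally, we answer the question of Hoefer et al.\ on the approximability of choosing outgoing claims to trade under proportional payments. For binary-encoded inputs of length $N$ and every constant $\eps>0$, it is \classNP-hard to achieve a factor of $2^{N^{1-\eps}}$.
\end{abstract}

\section{Introduction}

When private institutions try to rescue a competitor, they often act as a group. Fourteen firms recapitalized Long-Term Capital Management in 1998, and eleven banks placed deposits with First Republic in March 2023. Network models suggest a reason. Money given to a bank in default is passed on to all of its creditors, so a lone rescuer bears the whole expense and recovers only a part. A crisis also tends to hit several banks at once, and they compete for the liquidity of the same healthy institutions.

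Hoefer, Ventre and Wilhelmi~\cite{HVW} proposed \emph{claims trading} as an instrument for private rescues. A distressed bank sells some of its claims to a buyer, who pays at most their face value in cash. The buyer may pay more than the claims will yield, provided that it earns the difference back through the improved payments in the network. For one seller and one buyer, they designed a bicriteria approximation for choosing the claims and their prices.

The restriction to two parties is severe. Under proportional payments, a bank in default that has two solvent creditors cannot be helped by any such trade (see Example~\ref{ex:two} and the discussion after it). This leaves the question that a regulator faces in a crisis. Given the banks that must survive and the banks that are able to help, who should sell which claim to whom, and at what price, so that as little as possible is left to the taxpayer?

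We show that the private share of such a rescue can be maximized to any fixed accuracy in polynomial time, for any number of sellers and solvent buyers, as long as no claim is sold for less than it will pay. If this condition on prices is simply dropped, no approximation is possible unless $\classP=\classNP$.

\myparagraph{Related Work}
We use the clearing model of Eisenberg and Noe~\cite{EN} with general monotone payment functions~\cite{BHS}. Rogers and Veraart~\cite{RV} add default costs and study the incentives of rescue consortia. Bernard, Capponi and Stiglitz~\cite{BCS} analyze rescues that combine contributions of banks with public subsidies. We borrow this mixed financing from their work, in which contributions are divisible cash transfers.

Closest to our paper is~\cite{HVW}, which builds on results for debt swaps~\cite{PW,FHW}. Its main theorem is an FPTAS for selling incoming claims of one bank to one buyer, where the price may exceed the face value by a factor of $1+\eps$. For selling the claims against a common debtor, it shows hardness of approximation within $n^{1/2-\eps}$ under edge-ranking payments and \classNP-hardness under proportional payments. The approximability in the latter case is left open. Hoefer, Huth and Wilhelmi~\cite{HHW} study divisible claims, donations and default costs. Besting, Hoefer and Huth~\cite{BHH} study single trades under minimal clearing. The trades in these papers have a single buyer.

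The combinatorial core of our problem generalizes \textsc{Multiple Knapsack}, for which Chekuri and Khanna~\cite{CK} gave a PTAS. Fairstein, Kulik and Shachnai~\cite{FKS} obtain a randomized PTAS when at most one item may be chosen from each of several groups. In our problem the profit of an item is a variable, and the total profit of every knapsack and of every group has its own cap. Nearby problems admit no PTAS unless $\classP=\classNP$. Examples are budgeted allocation with buyer-specific bids~\cite{CG} and the max-min version of \textsc{Multiple Knapsack}~\cite{Chen}. Our algorithm uses several known tools: guessing with logarithmically many bits~\cite{CK}, linear grouping~\cite{FL}, its fractional variant~\cite{FKS}, and counting the fractional variables of a vertex~\cite{LST}.

\myparagraph{Contribution}
Let $D$ be the cost of saving the given banks by subsidies alone. The \emph{savings} of a rescue are $D$ minus the subsidies that it uses. Section~\ref{sec:model} shows that all rescues lead to the same payments, which separates the clearing problem from the allocation of claims.

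Our main result is Theorem~\ref{thm:ptas} in Section~\ref{sec:market}. For monotone payment functions with an efficient clearing oracle, any set of sellers and any set of solvent buyers, there is a PTAS for the savings of a discount-free rescue. All sellers become solvent, no buyer loses or exceeds its cash, and no price exceeds the face value. For a single seller, the restriction to discount-free rescues is without loss of generality. If a discount-free rescue without subsidies exists, Corollary~\ref{cor:private} finds a rescue that replaces all subsidies by donations of at most $\eps D$ from the buyers. This is a market-wide counterpart of the bicriteria guarantee in~\cite{HVW}. For two parties, the algorithm of~\cite{HVW} is faster, and it also covers partial rescues and buyers in default.

The difficulty is that claims are indivisible and both sides of the market have individual caps. A sale can be negligible for its buyer and decisive for its seller, or the other way around. We first show by exchange arguments that, up to a small loss, the sales contributing an $x$-fraction of the optimum can be confined to shortlists of $O_\eps(1/x)$ claims and buyers. These lists can be computed in advance. With $m$ claims, it follows that $O_\eps(\log m)$ bits describe all sales down to a fraction $\mathrm{poly}(\eps)/\log m$ of the optimum. For the remaining sales we solve a linear program, round supply and demand separately, and only then match sellers with buyers.

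Two hardness results show the limits of this theorem, assuming $\classP\ne\classNP$. There is no FPTAS for the savings and no multiplicative approximation for the subsidies (Proposition~\ref{prop:strong}). With discounts, one cannot even distinguish markets that can pay for the whole rescue from markets that can pay for none of it (Theorem~\ref{thm:discount}).

In Section~\ref{sec:out} we turn to the open question on outgoing claims under proportional payments. Although the problem is efficiently solvable for a fixed set of claims~\cite{HVW}, choosing the set is \classNP-hard to approximate within $2^{N^{1-\eps}}$, where $N$ is the length of the binary input.

The hardness proofs are in Appendix~\ref{app:proofs}.

\section{Model and Preliminaries}\label{sec:model}

We follow the notation of~\cite{HVW}. A financial network $\calF$ consists of a set $V$ of banks and a set $E$ of directed edges, called \emph{claims}. Parallel edges are allowed and loops are not. A claim $e$ points from its debtor to its creditor and has a liability, or face value, $\ell_e\in\mathbb{N}_{>0}$. Bank $b$ has outgoing claims $E^+(b)$, incoming claims $E^-(b)$, total liabilities $L_b=\sum_{e\in E^+(b)}\ell_e$, and external assets $a^x_b\in\mathbb{N}$. With funds $y$, it pays $f_e(y)\in[0,\ell_e]$ on $e\in E^+(b)$. The payment functions $f_e$ are non-decreasing and satisfy $\sum_{e\in E^+(b)}f_e(y)=\min\{y,L_b\}$. \emph{Proportional} payments are given by $f_e(y)=\ell_e\min\{y/L_b,1\}$.

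\myparagraph{Clearing States}
At a payment vector $\vecq$, the assets of bank $b$ are $a^x_b+\sum_{e\in E^-(b)}q_e$. Applying the payment functions to these assets gives a new payment vector. This \emph{payment map} is monotone, and its greatest fixed point $\vecp$ is the \emph{clearing state}. We write $a_b$ for the assets of $b$ at $\vecp$. The bank is \emph{solvent} if $a_b\ge L_b$ and \emph{in default} otherwise. Since the payments received and the payments made have the same sum,
\begin{equation}\label{eq:equity}
  \sum_{b\in V}\max\{a_b-L_b,0\}=\sum_{b\in V}a^x_b .
\end{equation}
An \emph{efficient clearing oracle} computes the (rational) clearing state in polynomial time. Such oracles exist for proportional~\cite{EN}, edge-ranking~\cite{BHS} and general piecewise-linear payment functions~\cite{BHH}.

\myparagraph{Claims Trades}
We are given a set $S\subseteq V$ of \emph{sellers}, which must end up solvent, and a set $W\subseteq V\setminus S$ of \emph{buyers}, which are solvent in $\calF$. Let $E_S=\bigcup_{v\in S}E^-(v)$. A \emph{plan} consists of
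\begin{itemize}
\item pairwise disjoint sets $C_w\subseteq E_S\setminus E^+(w)$ of claims sold to the buyers $w\in W$,
\item a \emph{return} $\rho_e\in[0,\ell_e]$ for each sold claim, with $\sum_{e\in C_w}\rho_e\le a^x_w$ for all $w\in W$, and
\item a \emph{subsidy} $\sigma_v\ge0$ for each $v\in S$.
\end{itemize}
Buyer $w$ becomes the creditor of each $e\in C_w$ and transfers external assets of $\rho_e$ to the former creditor. The ratio $\rho_e/\ell_e$ is the \emph{haircut rate} of~\cite{HVW}. Subsidies are added to the external assets of the sellers. We denote the resulting network, clearing state and assets by $\calF'$, $\vecp'$ and $a'_b$.

\begin{definition}[Rescue]
A plan is a \emph{rescue} if $a'_v\ge L_v$ for all $v\in S$ and $a'_w\ge a_w$ for all $w\in W$. It is \emph{discount-free} if $\rho_e\ge p'_e$ for every sold claim. Its \emph{cost} is $\sum_{v\in S}\sigma_v$. Its \emph{savings} are $D$ minus its cost, where the \emph{bailout cost} $D$ is the least cost of a rescue that sells no claim.
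\end{definition}

\begin{example}\label{ex:two}
Bank $u$ has external assets $2$ and owes bank $v$ two claims of liability $2$ each. Bank $v$ has no external assets and owes $2$ to each of $w_1$ and $w_2$. These two banks have external assets $2$ each and no debt. Under proportional payments every claim pays $1$, so $a_{w_1}=a_{w_2}=3$. For $S=\{v\}$ we have $D=2$. A single buyer that raises the assets of $v$ recovers only half of the increase, so it loses. If instead each $w_i$ buys one claim for a return of $2$, then $v$ is solvent and $a'_{w_i}=0+1+2=3$. This is a discount-free rescue of cost $0$.
\end{example}

The failure of a single buyer in this example is typical. An unsubsidized trade that strictly helps one seller $v$ and does not harm its one buyer Pareto-improves the clearing state~\cite{HVW}. If $v$ is in default, pays proportionally and has two solvent creditors, then some solvent creditor other than the buyer gains strictly. This contradicts~\eqref{eq:equity}.

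\myparagraph{Properties of Rescues}
Let $\vecp^*$ be the clearing state after adding $L_b$ to the external assets of every $b\in S\cup W$. This network plays the role of the split network in~\cite{HVW}. Put $a^*_b=a^x_b+\sum_{e\in E^-(b)}p^*_e$, using the original external assets and edges. We call $c_e=p^*_e$ the \emph{value} of claim $e$ and $r_e=\ell_e-c_e$ its \emph{residual}. The \emph{premium} of a sold claim is $\rho_e-c_e$. The \emph{volume} $y_b$ of a bank $b\in S\cup W$ is the sum of the premiums of the claims that it sells or buys.

\begin{lemma}\label{lem:rescue}
We have $\vecp^*\ge\vecp$. A plan is a rescue if and only if
\begin{equation}\label{eq:rescue}
 \sigma_v+y_v\ge L_v-a^*_v\quad\text{for all }v\in S
 \qquad\text{and}\qquad
 y_w\le a^*_w-a_w\quad\text{for all }w\in W.
\end{equation}
Every rescue has $\vecp'=\vecp^*$.
\end{lemma}
\begin{proof}
Let $\Phi$ be the payment map of the network that defines $\vecp^*$, and let $\Psi$ be that of $\calF'$. Banks outside $S\cup W$ have the same external assets and incoming claims in both networks, and banks in $S\cup W$ always pay in full under $\Phi$. Hence $\Psi(\vecq)\le\Phi(\vecq)$, with equality if all banks of $S\cup W$ are solvent at $\vecq$ in $\calF'$. In particular $\vecp'\le\Phi(\vecp')$, so $\vecp'\le\vecp^*$ by the Knaster--Tarski theorem. The empty plan gives $\vecp\le\vecp^*$.

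At $\vecp^*$, the assets in $\calF'$ are $a^*_v+y_v+\sigma_v$ for a seller and $a^*_w-y_w$ for a buyer. Since $\vecp'\le\vecp^*$, every rescue satisfies~\eqref{eq:rescue}. Conversely, \eqref{eq:rescue} and $a_w\ge L_w$ make all banks of $S\cup W$ solvent at $\vecp^*$ in $\calF'$. Then $\Psi(\vecp^*)=\Phi(\vecp^*)=\vecp^*$. Thus $\vecp'=\vecp^*$, and the plan is a rescue.
\end{proof}

Define the \emph{deficit} $d_v=\max\{L_v-a^*_v,0\}$ of a seller, and the \emph{gain} $g_w=a^*_w-a_w\ge0$ and \emph{cash} $B_w=a^x_w$ of a buyer. The lemma shows that $D=\sum_{v\in S}d_v$. Two oracle calls yield all these numbers, and we are left with the following problem.

\begin{definition}[\PA]
A \emph{sale} is a triple $(e,w,x)$ with $e\in E_S$, $w\in W$ and premium $0<x\le r_e$. It costs the buyer $c_e+x$. An \emph{allocation} is a set of sales of distinct claims in which every seller $v$ has volume at most $d_v$, and every buyer $w$ has volume at most $g_w$ and pays at most $B_w$. The goal is to maximize the \emph{volume} of the allocation, which is the sum of all its premiums.
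\end{definition}

\begin{corollary}\label{cor:reduction}
The largest savings of a discount-free rescue equal the largest volume of an allocation. Every allocation of volume $Y$ yields a discount-free rescue with savings $Y$ in which no bank of the network loses assets.
\end{corollary}
\begin{proof}
Given an allocation, use the returns $c_e+x$ and the subsidies $d_v-y_v$. A claim with $r_e>0$ has its debtor outside $S\cup W$, so no loop arises. By Lemma~\ref{lem:rescue} this is a discount-free rescue, and its cost is $D-Y$. No bank loses, since $\vecp^*\ge\vecp$ and sellers have non-negative volume. Conversely, a discount-free rescue has non-negative premiums and savings at most $\sum_v\min\{y_v,d_v\}$. Lower its premiums until each seller has volume $\min\{y_v,d_v\}$, and cancel the sales with premium $0$.
\end{proof}

With a single seller, discounts never help. Given any rescue, cancel the purchases of all buyers with $y_w\le0$, and spread the volume of every other buyer over its claims using premiums in $[0,r_e]$. This preserves~\eqref{eq:rescue} and the cash constraints.

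\section{Multi-Trades with Many Sellers and Buyers}\label{sec:market}

\subsection{Hardness}

We first determine what kind of guarantee is possible. For two parties, a slight overpayment leads to an FPTAS~\cite{HVW}. With many buyers, even a substantial overpayment on each claim does not remove the hardness.

\begin{proposition}\label{prop:strong}
It is strongly \classNP-hard to decide whether there is a discount-free rescue of cost $0$, even for one seller and proportional payments. In the negative instances of the reduction, no rescue of cost $0$ exists even with haircut rates up to $4/3$. There is no FPTAS for the savings unless $\classP=\classNP$.
\end{proposition}

In particular, the cost cannot be approximated within any factor, which is why we approximate the savings. The next theorem explains the restriction on prices. A seller that grants a discount passes money to a buyer, who can pass it on to another seller. Finding even one chain of this kind is hard.

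\begin{theorem}\label{thm:discount}
If discounts are allowed, it is strongly \classNP-hard to distinguish instances that have a rescue of cost $0$ from instances in which every rescue costs at least $D>0$. This holds even if all sellers are in default and every bank has at most one outgoing edge, and hence for every choice of payment functions.
\end{theorem}

\subsection{Approximately Optimal Rescues}

We now prove our main result.

\begin{theorem}\label{thm:ptas}
Consider a financial network with monotone payment functions and an efficient clearing oracle, a set $S$ of sellers and a disjoint set $W$ of solvent buyers. For every constant $\eps>0$, a deterministic polynomial-time algorithm computes a discount-free rescue whose savings are at least $1-\eps$ times the savings of any discount-free rescue.
\end{theorem}

By Corollary~\ref{cor:reduction} it suffices to give a PTAS for \PA, which we do for arbitrary non-negative rational data. Let $k=1/\eps\ge2$ be a power of two. We obtain a ratio of $1-48\eps$.

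\myparagraph{Scaling and Rounding}
Let $m$ be $|E_S|$ rounded up to a power of two, and let $\OPT$ be the optimal volume. The best allocation with a single sale is easy to compute, and its volume lies between $\OPT/m$ and $\OPT$. If $\OPT>0$, we try $O(\log m)$ scalings of the data, one of which gives $1/2\le\OPT\le1$. The algorithm returns an allocation for every scaling and keeps the best, so we analyze only this one. Define the grid
\[
 X=\{\,i\cdot2^j \mid i,j\in\mathbb{Z},\ k\le i<2k\,\}\cap[\eps/m,1],
 \qquad h=|X|=O(k\log(km)).
\]
It has three properties.
\begin{enumerate}
\item[(X1)] Rounding $y\in[0,1]$ down to $X\cup\{0\}$ loses at most $\eps y+\eps/m$. Hence rounding at most $m$ numbers with sum at most $1$ loses at most $2\eps$.
\item[(X2)] Every element of $X$ is a multiple of $\eps^2/m$.
\item[(X3)] For every $t>0$, the interval $[t,2t)$ contains at most $k$ elements of $X$. Hence $\sum_{x\in X,\,x\ge t}1/x\le2k/t$.
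\end{enumerate}

\myparagraph{Shortlists}
Fix a numbering of the buyers and an order of the claims by non-decreasing value. For every $x\in X$ we compute two lists.

The list $W_x$ consists of the $\lceil k/x\rceil$ buyers with the most cash among those with $g_w\ge x$, or of all such buyers if there are fewer. Let $W(t)$ be the union of the lists $W_x$ with $x\ge t$.

To build the list $I_x$, call a claim $e\in E^-(v)$ of a seller $v$ \emph{eligible} if $r_e\ge x$ and $d_v\ge x$. Scan the eligible claims in order. Add a claim of seller $v$ unless the list already contains $\lceil kd_v/x\rceil$ claims of $v$. Stop as soon as the list contains $\lceil2k^2/x\rceil$ claims. Using (X3), we have
\begin{equation}\label{eq:lists}
 |W(t)|\le4k^2/t\qquad\text{and}\qquad|I_x|\le3k^2/x .
\end{equation}

\begin{definition}[Regular allocation]
An allocation is \emph{regular} if all its premiums lie in $X$ and the following conditions hold.
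\begin{enumerate}
\item[(a)] For every $t>0$, every buyer with volume at least $t$ belongs to $W(t)$.
\item[(b)] Every sale with premium $x$ uses a claim from $I_x$.
\item[(c)] For every $x$, the sales with premium $x$, listed in the order of their claims, can be cut into at most $k$ consecutive \emph{runs} such that the buyer numbers are non-decreasing within each run.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:regular}
There is a regular allocation of volume at least $\OPT-9\eps$.
\end{lemma}
\begin{proof}
We modify an optimal allocation in three steps. Its volume is at most $1$ throughout.

\emph{Step 1: Buyers.} Scale down the premiums of each buyer so that its volume is rounded down to $X\cup\{0\}$. At most $m$ buyers are active, so this loses at most $2\eps$. We call the set of purchases of a buyer a \emph{bundle}.

Suppose that $w$ holds a bundle of volume $x\in X$ and $w\notin W_x$. Since $g_w\ge x$, the list $W_x$ has $\lceil k/x\rceil$ members, and each of them has gain at least $x$ and cash at least $B_w$. Some member $w'$ has volume at most $1/|W_x|\le\eps x$. Cancel the purchases of $w'$ and hand it the bundle of $w$. The result is an allocation. Repeat this as long as possible. Every bundle moves at most once, and each move loses at most an $\eps$-fraction of the moved volume. The total loss is at most $\eps$, and (a) holds at the end. The later steps never increase the volume of a buyer, so they preserve (a).

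\emph{Step 2: Claims.} Round all premiums down to $X\cup\{0\}$ and cancel the sales with premium $0$. This loses at most $2\eps$. Consider a sale $(e,w,x)$ with $e\notin I_x$. We replace it by a sale $(e',w,x)$ with $e'\in I_x$ and $c_{e'}\le c_e$, which $w$ can afford. To make room, we cancel other sales of total premium at most $2\eps x$. Below, an unsold claim is said to carry premium $0$. Since $e$ is eligible, there are two cases.
\begin{description}
\item[Case 1:] The scan reached $e$ and rejected it. Then $I_x$ contains at least $kd_v/x$ earlier claims of the same seller $v$. One of them, $e'$, carries a premium of at most $\eps x$. Cancel its sale, if any, and replace $e$ by $e'$. The volume of $v$ does not increase.
\item[Case 2:] The scan stopped before $e$. Then $I_x$ contains at least $2k^2/x$ claims, all earlier than $e$. Let $n_v$ be the number of claims of seller $v$ in $I_x$. The current volumes $y_v$ sum to at most $1$, so some seller $v$ with $n_v\ge1$ has $y_v\le n_vx/(2k^2)$. One of its claims $e'\in I_x$ therefore carries a premium of at most $\eps x$. Moreover, $d_v\ge x$ implies $n_v\le2kd_v/x$, and so $y_v\le\eps d_v$.

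If $x\le d_v/2$, cancel only the sale of $e'$, if any. There is room for the new sale because $y_v+x\le d_v$. If $x>d_v/2$, cancel all sales of $v$ other than that of $e$. This loses at most $\eps d_v\le2\eps x$, and there is room because $x\le d_v$. Now replace $e$ by $e'$.
\end{description}
Every sale is replaced at most once. The replacements thus lose at most $2\eps$, and (b) holds at the end.

\emph{Step 3: Runs.} Fix $x$ and let $n_x$ be the number of sales with premium $x$. If $n_x\le k$, then (c) is trivial. Otherwise, cut these sales, in the order of their claims, into at most $k$ groups of size $\lceil\eps n_x\rceil\le2\eps n_x$, where the last group may be smaller. The buyers of the first group lose their purchases in that group. For $i\ge1$, sort the buyers of group $i+1$ by number, with multiplicity, and let them take over claims of group $i$ in order, again at premium $x$. Claims that are not taken over remain unsold. No purchase becomes more expensive, and no new claim is sold. We obtain an allocation that satisfies (a)--(c), and the loss over all $x$ is at most $2\eps$.

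The losses add up to $2\eps+\eps+2\eps+2\eps+2\eps=9\eps$.
\end{proof}

\myparagraph{Large Premiums}
We use the thresholds
\[
 \tau=\eps^2/h\qquad\text{and}\qquad\theta=\eps^3\tau .
\]
The \emph{large part} of an allocation consists of its sales with premium at least $\theta$. It may contain logarithmically many sales, so guessing them one by one would take quasi-polynomial time. Regularity gives a shorter description.

\begin{lemma}\label{lem:large}
We can list $(km)^{O(k^{10})}$ allocations, within the same time bound up to a polynomial factor, such that the large part of every regular allocation is on the list.
\end{lemma}
\begin{proof}
A regular allocation has at most $1/x$ sales with premium $x$. Their claims form a subset of $I_x$, and their buyers belong to $W(x)$. By (c), these sales are determined by the subset and by the number of times each buyer of $W(x)$ appears in each of the $k$ runs. These are $k|W(x)|$ numbers with sum at most $1/x$, and we write them in unary with separators. By~\eqref{eq:lists} the description takes at most
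\[
 |I_x|+k|W(x)|+1/x\;\le\;6k^3/x
\]
bits. By (X3), the descriptions for all $x\ge\theta$ take at most $12k^4/\theta=12k^9h=O(k^{10}\log(km))$ bits together. We go through all such strings and keep those that describe an allocation.
\end{proof}

\myparagraph{Small Premiums}
The next lemma completes the large part. We apply it to a residual instance and keep the values of $m$, $X$, $\tau$ and $\theta$.

\begin{lemma}\label{lem:small}
For fixed $\eps$, there is a polynomial-time algorithm that takes an instance with at most $m$ claims and a set $W^\circ$ of at most $4k^2/\tau$ buyers, and returns an allocation with the following guarantee. Suppose some allocation of volume $Y\le1$ has all premiums in $X\cap(0,\theta)$ and gives volume at most $\tau$ to every buyer outside $W^\circ$. Then the returned allocation has volume at least $Y-15\eps$.
\end{lemma}
\begin{proof}
Let $X'=X\cap(0,\theta)$. Call a seller \emph{small} if $d_v\le\tau$, and call a buyer \emph{small} if $w\notin W^\circ$. All other sellers and buyers are \emph{big}. For small buyers, replace $g_w$ by $\min\{g_w,\tau\}$.

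A \emph{ticket} is a pair $(x,c)$ of a premium $x\in X'$ and the value $c$ of some claim. For a non-negative vector $z$ indexed by tickets, put $\vol(z)=\sum x\,z_{x,c}$ and $\spend(z)=\sum(c+x)\,z_{x,c}$. An \emph{offer} of seller $v$ assigns premiums $x_e\in X'$ with $x_e\le r_e$ to some of its claims, with sum at most $d_v$. The vector of the offer counts the tickets $(x_e,c_e)$. A \emph{bid} of buyer $w$ is an integral vector $z\ge0$ with $\vol(z)\le g_w$ and $\spend(z)\le B_w$.

\emph{Step 1: A linear program.} Every seller and every buyer chooses a ticket vector from a polytope, as follows.
\begin{itemize}
\item A big seller $v$ chooses, for each of its claims $e$, a probability distribution over the option ``unsold'' and the premiums $x\in X'$ with $x\le r_e$. The expected volume must be at most $d_v$. Its vector is the expected vector of tickets.
\item A big buyer $w$ chooses a real vector $z\ge0$ with $\vol(z)\le g_w$ and $\spend(z)\le B_w$.
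\item A small seller chooses a convex combination of offers. Its offers are the source-sink paths of an acyclic graph whose nodes record how many of its claims have been decided and the volume so far. By (X2) the graph has polynomial size, and we represent the combination by a unit flow.
\item A small buyer $w$ chooses a unit flow in the following acyclic graph. The first arc selects a bid $H$ of at most $k$ tickets. Let $R=B_w-\spend(H)$, and give ticket $(x,c)$ the \emph{size} $\lceil m^2(c+x)/R\rceil$, which is infinite if $R=0$. Each further arc adds one ticket or leads to the sink. The nodes record $H$, the total volume, which must be at most $g_w$, and the total size of the added tickets, which must be at most $m^2$. The graph has size $(km)^{O(k)}$, and every source-sink path describes a bid.
\end{itemize}
We require that the vectors of the sellers and the vectors of the buyers have the same sum $\mu$, and we maximize $\vol(\mu)$ subject to $\vol(\mu)\le1$. This linear program has polynomial size, and $\mu=0$ is feasible.

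Consider a bid $z$ of a small buyer with at most $m$ tickets. If it has at most $k$ tickets, it is described by a path. Otherwise, let $H$ consist of $k$ tickets of highest premium, and delete the most expensive of the other tickets. The deleted premium is at most $\eps\vol(z)$. The remaining tickets outside $H$ cost at most $(1-1/m)R$, so their total size is at most $(m^2-m)+m=m^2$. Hence the reduced bid is described by a path. Cancelling the corresponding sales in the allocation of volume $Y$ shows that an optimal solution has
\[
 \vol(\mu)\ge Y-\eps .
\]
Compute an optimal solution, and decompose each flow into polynomially many paths.

\emph{Step 2: Cells.} From now on, we allow only tickets in the support of $\mu$. For a premium $x$ with $\mu_x:=\sum_c\mu_{x,c}>0$ and for $i=1,\dots,k$, let $t_i$ be the least value with $\sum_{c\le t_i}\mu_{x,c}\ge i\eps\mu_x$. Put $t_0=-\infty$. The singletons $\{t_i\}$ and the open intervals $(t_{i-1},t_i)$ partition the tickets of premium $x$, according to their values, into at most $2k$ \emph{cells}. A cell that is not a singleton has $\mu$-mass at most $\eps\mu_x$. The total number of cells is $q\le2kh$, so $q\tau\le2\eps$.

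\emph{Step 3: Rounding.} We round the four kinds of participants separately. For each kind, we impose $q$ equations that fix its total mass in each cell at the current amount. These equations also fix its total volume. We use a standard fact. If a family of probability distributions is subject to additional linear constraints, then at a vertex the number of distributions with more than one option in their support is at most the number of tight additional constraints.
\begin{itemize}
\item Each small seller has a distribution over the offers in its path decomposition. Move to a vertex subject to the $q$ equations. At most $q$ sellers remain fractional, and we give them the empty offer. This loses volume at most $q\tau\le2\eps$.
\item The same procedure for the small buyers and their bids loses at most $2\eps$.
\item Each claim of a big seller has a distribution. Move to a vertex subject to the $q$ equations and the deficit constraints. At most $1/\tau$ deficit constraints are tight, because each deficit exceeds $\tau$ and the total volume is at most $1$. Leave the fractional claims unsold. This loses at most $(q+1/\tau)\theta$.
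\item For the big buyers, move to a vertex subject to the $q$ equations and the $2|W^\circ|$ inequalities. It has at most $q+2|W^\circ|$ non-zero coordinates. Rounding them down loses at most $(q+8k^2/\tau)\theta$.
\end{itemize}
The last two losses sum to at most $4\eps^4+\eps^3+8\eps\le9\eps$. Now every seller has an offer and every buyer has a bid. In every cell, both the number of offered tickets and the number of demanded tickets are at most the $\mu$-mass of the cell. Write the numbers of offered and demanded tickets of premium $x$ as $\mu_x-\delta_x$ and $\mu_x-\delta'_x$, respectively. Then
\begin{equation}\label{eq:loss}
 \sum_x x\,(\delta_x+\delta'_x)\le13\eps .
\end{equation}

\emph{Step 4: Matching.} A demanded ticket $(x,c)$ may be served by any claim $e$ that is offered at premium $x$ and has $c_e\le c$. For each $x$, compute a maximum matching between demanded tickets and offered claims. The matched pairs form an allocation, since every seller executes a part of its offer and every buyer executes a part of its bid at no higher price.

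Fix $x$ and a value $c$. Let $M$ be the $\mu$-mass of the cells of premium $x$ in which all values are at most $c$. At most one cell contains both a value at most $c$ and a value above $c$, and this cell is not a singleton. So at most $M+\eps\mu_x$ tickets of value at most $c$ are demanded. At least $M-\delta_x$ such tickets are offered, because no cell has gained mass. A set of demanded tickets with largest value $c$ is adjacent to all these offered claims. By the deficiency form of Hall's theorem, at most $\eps\mu_x+\delta_x$ demanded tickets stay unmatched. With~\eqref{eq:loss}, the volume of the allocation is at least
\[
 \sum_x x\,(\mu_x-\delta'_x-\eps\mu_x-\delta_x)\;\ge\;\vol(\mu)-14\eps\;\ge\;Y-15\eps .\qedhere
\]
\end{proof}

\myparagraph{The PTAS}
It remains to combine the two parts.

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
For each allocation $A$ on the list of Lemma~\ref{lem:large}, form the residual instance: remove the claims sold in $A$, and reduce the deficits, gains and cash by the amounts used in $A$. Run the algorithm of Lemma~\ref{lem:small} with $W^\circ=W(\tau)$, which is small enough by~\eqref{eq:lists}. Together with $A$, the output is an allocation of the original instance. Return the best allocation found.

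In one iteration, $A$ is the large part of the regular allocation from Lemma~\ref{lem:regular}. The other sales of that allocation are feasible in the residual instance, and by (a) they satisfy the hypothesis of Lemma~\ref{lem:small}. We therefore obtain volume at least $\OPT-24\eps\ge(1-48\eps)\OPT$. The running time is $(m/\eps)^{O(1/\eps^{10})}$ times a polynomial in the input length. Rescaling $\eps$ and applying Corollary~\ref{cor:reduction} proves the theorem.
\end{proof}

The proof uses only that payment maps are monotone and that solvent banks pay in full. Theorem~\ref{thm:ptas} therefore also holds with the default costs of~\cite{RV}, given an efficient clearing oracle.

\subsection{Rescues without Subsidies}

If the market can pay for the whole rescue, Theorem~\ref{thm:ptas} may still leave $\eps D$ to the regulator. This remainder can be moved to the buyers without harming them. As in~\cite{HHW}, a \emph{donation} is a transfer of external assets for which no claim changes hands. Here we use~\eqref{eq:equity}, so there are no default costs.

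\begin{corollary}\label{cor:private}
In the setting of Theorem~\ref{thm:ptas}, suppose there is a discount-free rescue of cost $0$. For every constant $\eps>0$, we can compute in polynomial time discount-free sales, together with donations of at most $\eps D$ in total from buyers to sellers, such that all sellers are solvent without subsidies. Every buyer $w$ spends at most $a^x_w$ on returns and donations and has $a'_w=a_w$.
\end{corollary}
\begin{proof}
By Corollary~\ref{cor:reduction} there is an allocation of volume $D$. Its rescue leaves the sum of external assets unchanged and harms no bank. By~\eqref{eq:equity}, no solvent bank gains. Thus every buyer has volume exactly $g_w$, which gives $\sum_wg_w=D$ and
\begin{equation}\label{eq:reserve}
 \sum_{e\in C_w}c_e\le B_w-g_w\qquad\text{for all }w\in W .
\end{equation}
Let $Q$ be a common denominator of all $c_e$ and $g_w$, multiplied by $\lceil D\rceil+1$. Replace each value $c_e$ by $Qc_e$ and each $B_w$ by $Q(B_w-g_w)+g_w$, and keep the residuals, deficits and gains. Since the volume of $w$ lies in $[0,g_w]$, the new cash constraints are equivalent to~\eqref{eq:reserve}. The optimum of the new instance is $D$, so the PTAS finds an allocation of volume $Y\ge(1-\eps)D$ that satisfies~\eqref{eq:reserve}.

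Let each buyer donate $g_w-y_w$. It can afford this by~\eqref{eq:reserve}. The donations sum to $D-Y\le\eps D$, which equals the sum of the remaining deficits $d_v-y_v$, and we distribute them accordingly. At $\vecp^*$, every seller is now solvent and every buyer has assets $a_w$. The argument of Lemma~\ref{lem:rescue} gives $\vecp'=\vecp^*$.
\end{proof}

\section{Multi-Trades of Outgoing Edges}\label{sec:out}

So far, the input has specified which banks must become solvent. In the problem \MaxProp\ of~\cite{HVW}, the algorithm also decides whom to help and by how much. We are given a network with proportional payments, a debtor $u$ and a buyer $w$. We choose a set $C\subseteq E^+(u)$ of claims that their creditors sell to $w$, and returns $\rho_e\in[0,\ell_e]$ with sum at most $a^x_w$. There are no subsidies. The trade is \emph{Pareto-positive} if neither $w$ nor any creditor of $u$ loses assets and some creditor gains. Its \emph{profit} is the total increase in the assets of the creditors of $u$. The goal is a Pareto-positive trade of maximum profit.

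For a fixed set $C$, optimal returns can be found by linear programming~\cite{HVW}. This might suggest that the problem is easier to approximate than its edge-ranking version, which is hard even for fixed $C$. We show that even an almost exponential factor is out of reach.

\begin{theorem}\label{thm:out}
For every constant $\eps>0$, it is \classNP-hard to approximate \MaxProp\ within a factor of $2^{N^{1-\eps}}$, where $N$ is the length of the input with numbers in binary. This holds even for acyclic networks.
\end{theorem}

Discounts are again the source of hardness. In our reduction the buyer breaks even only if no additional payment stays with another bank. A creditor that sells its claim at a discount hands its additional income to the buyer, and so it keeps this income away from the banks downstream. The buyer can afford only a limited number of these claims. Geometrically decreasing deficits then ensure that a large profit is possible only if the chosen creditors form a vertex cover. The idea is related to the reductions from \textsc{Vertex Cover} for shortest path interdiction~\cite{Khachiyan}.

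\appendix

\section{Missing Proofs}\label{app:proofs}

The first two reductions start from \textsc{3-Partition}, which is strongly \classNP-hard~\cite{GJ}. The input consists of integers $b_1,\dots,b_{3n}$ with $T/4<b_t<T/2$ and sum $nT$. The question is whether they can be split into $n$ groups of sum $T$. Such groups are necessarily triples.

In both reductions, we create a claim with a prescribed value and liability by giving it a debtor of its own. This debtor has no other edge, and its external assets equal the prescribed value.

\begin{proof}[Proof of Proposition~\ref{prop:strong}]
Let $R=5T$. The seller $v$ has no external assets and holds, for each $t$, a claim with value $b_t$ and liability $b_t+R$. It owes $T+3R$ to each of $n$ buyers. Every buyer has external assets $T+3R$ and no debt. Under proportional payments, $v$ initially pays $T$ to every buyer. Hence $d_v=3nR$, $g_w=3R$ and $B_w=T+3R$.

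Given a partition, each buyer purchases one triple at face value. By Lemma~\ref{lem:rescue} this is a discount-free rescue of cost $0$.

Conversely, consider a rescue of cost $0$ with haircut rates at most $4/3$. The proof of Lemma~\ref{lem:rescue} does not use the upper bound on returns, so every buyer has volume exactly $3R$. The returns for two claims sum to at most $\frac43(2R+T)<3R$. Hence every buyer purchases at least three claims, and all claims are sold. By the cash constraint, the values purchased by each buyer sum to at most $T$, so we obtain a partition.

For fixed affordable sets $C_w$, the best volume is $\sum_w\min\{3R,\ R|C_w|,\ B_w-\sum_{e\in C_w}c_e\}$. The optimal savings are therefore an integer of at most $3nR$, and an FPTAS with $\eps<1/(3nR)$ would decide the instance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:discount}]
Let $M=nT$, $\pout(i)=i+T\lfloor i/T\rfloor$ and $\pin(j)=j+T\lfloor(j-1)/T\rfloor$. For $0\le i<j\le M$,
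\begin{equation}\label{eq:jump}
 \pin(j)-\pout(i)=j-i+T\cdot\bigl|\{\text{multiples of $T$ strictly between $i$ and $j$}\}\bigr| .
\end{equation}

There are sellers $v_0,\dots,v_M$ and buyers $w_0,\dots,w_{3n}$. Every $v_i$ holds a \emph{risky} claim with residual $1$. Its value is $0$ for $i=0$ and $4M+\pin(i)$ for $i\ge1$. Every $v_i$ with $i<M$ also holds a \emph{safe} claim with residual $0$ and value $2M-\pout(i)\ge1$. The debts of the sellers form a chain $v_M\to v_{M-1}\to\dots\to v_0\to w_0$. Seller $v_M$ has external assets $8M$, and $L_{v_M}$ is $8M+1$ plus the value of its risky claim. A seller $v_i$ with $i<M$ has no external assets, and $L_{v_i}$ is $L_{v_{i+1}}$ plus the values of its risky and safe claims. The buyers have no debt. Their cash is $B_{w_0}=1$ and $B_{w_t}=6M+b_t$ for $t\ge1$.

Initially every seller is short by one unit. At $\vecp^*$ the chain is paid in full, so $L_v-a^*_v$ equals $1$ for $v_M$ and $0$ for all other sellers. The gain is $1$ for $w_0$ and $0$ for all other buyers. In particular, $D=1$.

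Suppose a partition exists. List the numbers $b_t$ group by group. Their partial sums lead from $0$ to $M$ and include all multiples of $T$ in this range. Buyer $w_0$ purchases the risky claim of $v_0$ at premium $1$. If $b_t$ leads from the partial sum $i$ to $j$, then $w_t$ purchases the safe claim of $v_i$ at premium $-1$ and the risky claim of $v_j$ at premium $1$. By~\eqref{eq:jump} it pays exactly $6M+b_t$. The volume is $1$ for $w_0$ and $v_M$, and $0$ for all other sellers and buyers. By Lemma~\ref{lem:rescue} this is a rescue of cost $0$.

Conversely, consider a rescue of cost less than $1$. By~\eqref{eq:rescue}, we have $y_{w_0}\le1$ and $y_{w_t}\le0$ for $t\ge1$, and every set of sellers that contains $v_M$ has positive total volume. Buyers and sellers have the same total volume, so $y_w>-1$ for every buyer. A buyer pays $y_w+\sum_{e\in C_w}c_e\le B_w$. Since values and cash are integers,
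\begin{equation}\label{eq:afford}
 \sum_{e\in C_w}c_e\le B_w\qquad\text{for all }w\in W.
\end{equation}
Thus no edge of the chain is sold, and no buyer purchases two risky claims of positive value.

For every sold claim with non-zero premium, draw an arc from the buyer to the seller if the premium is positive, and from the seller to the buyer if it is negative. Let $U$ be the set of banks from which $v_M$ is reachable. No arc enters $U$, so
\[
 \sum_{w\in U\cap W}y_w\;\ge\;\sum_{v\in U\cap S}y_v\;>\;0 .
\]
Hence $w_0\in U$. Take a simple path from $w_0$ to $v_M$. Only risky claims can have a positive premium, so by~\eqref{eq:afford} the first seller on the path is $v_0$.

Consider a step $v_i\to w_t\to v_j$ of the path, where necessarily $j,t\ge1$. Buyer $w_t$ purchases the risky claim of $v_j$. It also purchases a claim of $v_i$ at a negative premium. This claim has positive value, so it is the safe one. Now~\eqref{eq:afford} gives $\pin(j)-\pout(i)\le b_t<T$. By~\eqref{eq:jump}, every step has $j-i\le b_t$, and a step with $j>i$ skips no multiple of $T$. The steps use distinct buyers, and their lengths $j-i$ sum to $M=\sum_tb_t$. So every $t\ge1$ is used, with $j-i=b_t$. The path visits $v_0,v_T,v_{2T},\dots,v_M$ in this order, and its segments between these sellers form a partition.
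\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:out}]
We reduce from \textsc{Vertex Cover}~\cite{GJ}. Let $H$ be a graph on $\{1,\dots,n\}$, and let $\kappa\le n$ be the allowed size of the cover. For an integer $K\ge2$ chosen below, put
\[
 s_i=2nK^{n-i+1},\qquad T=\sum_{i=1}^ns_i,\qquad P=2T,\qquad Q=T+P+PT .
\]
The banks are $u$, its creditors $v_0,v_1,\dots,v_n$, and the buyer $w$.
\begin{itemize}
\item Bank $u$ owes $(P+1)T$ to $v_0$ and $P+1$ to each $v_i$ with $i\ge1$. Its external assets are $P(T+n)$. It pays $PT$ and $P$ on these claims, respectively, before and after any trade.
\item Bank $v_0$ has no external assets and owes $(P+1)s_i$ to each $v_i$ with $i\ge1$. Initially it pays $Ps_i$ to $v_i$ and is short by $T$.
\item For $i\ge1$, bank $v_i$ owes $Q$ to $v_j$ for every edge $ij$ of $H$ with $j>i$. Its debt to $w$ brings its total liabilities to $2nQ$. Its external assets are chosen, in order of increasing $i$, so that $a_{v_i}=2nQ-s_i$. It then pays the integer $Q-s_i/(2n)$ on each claim of liability $Q$. The incoming payments of $v_i$ sum to at most $P+PT+nQ$, so its external assets are a non-negative integer.
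\item Bank $w$ has no debt and external assets $(P+1)T+\kappa P$.
\end{itemize}
The network is acyclic before and after any trade. Initially all banks but $w$ are in default, so by~\eqref{eq:equity}, $a_w$ is the sum of all external assets. Hence a trade satisfies $a'_w\ge a_w$ if and only if no other bank has assets above its liabilities, and in this case $a'_w=a_w$.

Let $x_i$ be the return for the claim of $v_i$ minus the payment on this claim, with $x_i=0$ if the claim is not sold. A sold claim allows $x_0\in[-PT,T]$, and $x_i\in[-P,1]$ for $i\ge1$. Let $\Delta_i=a'_{v_i}-a_{v_i}$. As long as no $v_i$ has assets above its liabilities, we have
\begin{equation}\label{eq:flow}
 \Delta_0=x_0\qquad\text{and}\qquad
 \Delta_j=x_j+\frac{s_j}{T}\,\Delta_0+\frac1{2n}\sum_{i<j,\ ij\in H}\Delta_i\quad\text{for }j\ge1 .
\end{equation}

Suppose $H$ has a vertex cover $U$ of size at most $\kappa$. Sell the claims of $v_0$ and of all $v_j$ with $j\in U$. Put $x_0=T$, and for $j\in U$ choose $x_j$ so that $\Delta_j=0$. All neighbors of a vertex $j\notin U$ lie in $U$, so $\Delta_j=s_j$. For $j\in U$ we have $0\le-x_j\le s_j+T/(2n)\le P$, so the returns are admissible. They sum to at most $(P+1)T+\kappa P$. No $v_i$ has assets above its liabilities. The trade is Pareto-positive, and its profit is at least $T$.

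Now suppose there is no such cover, and consider any Pareto-positive trade. Then~\eqref{eq:flow} holds, $\Delta_0\ge0$, and $0\le\Delta_j\le s_j$ for $j\ge1$. Since $a'_w=a_w$, the sum $\sum_{i\ge0}x_i$ equals the increase in the payments from $v_1,\dots,v_n$ to $w$, which is non-negative. We claim that $\Delta_0\le2nT/K$.

If $\Delta_0>0$, the claim of $v_0$ is sold. Let $\kappa'$ be the number of other sold claims. The returns sum to at least $PT+\kappa'P$, so the cash constraint gives $\kappa'\le\kappa+1/2$. Hence some edge $ij$ of $H$ with $i<j$ has neither of its two claims sold. By~\eqref{eq:flow},
\[
 s_j\;\ge\;\Delta_j\;\ge\;\frac{\Delta_i}{2n}\;\ge\;\frac{s_i\Delta_0}{2nT}\;\ge\;\frac{Ks_j\Delta_0}{2nT},
\]
which proves the claim.

Let $\Delta=\sum_{j\ge1}\Delta_j$. Summing~\eqref{eq:flow} gives $\Delta\le n+\Delta_0+\Delta/2$. Since $T/K\ge2n$, the profit is
\[
 \Delta_0+\Delta\;\le\;2n+3\Delta_0\;\le\;7nT/K .
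\]
The two cases thus differ by a factor of at least $K/(7n)$.

Choose $K=2^{n^\gamma}$ for an integer constant $\gamma>3/\eps$. The network consists of $O(n^2)$ numbers of $O(n^{\gamma+1})$ bits each, so $N=O(n^{\gamma+3})$ and $N^{1-\eps}=o(n^\gamma)$. For large $n$, the gap $K/(7n)$ exceeds $2^{N^{1-\eps}}$.
\end{proof}

\end{document}
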